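\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{TeK: A Tempered Kalman Mechanism for Private Non-Convex Optimization
at Nearly the Convex Rate under Bounded Gradient Width}
\author{Claude}
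\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtered private optimizers such as DiSK release one noisy gradient per iteration. On non-convex problems their guarantees are polynomially worse than the convex rate $\alpha=\sqrt d/(N\epsilon)$. We show that convexity can be replaced by a condition on single samples: the gradients of each sample, taken over all parameter values, should form a set of Gaussian width at most $W$. Our mechanism, TeK, applies a scalar-gain Kalman correction to the location of the minimizer and draws its measurements at geometrically decreasing temperatures. Under the width condition it is $(\epsilon,\delta)$-differentially private, and it finds a \emph{global} minimizer over any compact domain $\cX$ up to excess empirical risk $\tO(W\,w(\cX)/(N\epsilon))$, where $w(\cX)$ is the Gaussian width of the domain. If the empirical loss is also smooth and has a bounded initial gap, restarting the mechanism gives gradient norm $\tO(W\alpha)$ on all of $\R^d$.

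For non-convex Lipschitz generalized linear models on a ball, the excess risk improves from $d/(N\epsilon)$ to $\tO(\alpha)$. For smooth ones, the gradient norm improves from $\min\{\alpha^{2/3},d^{1/6}\alpha\}$ to $\tO(\alpha)$. Both rates are optimal up to logarithms when $d\le N\epsilon$, and so is the dependence of the risk on $W$. For differentiable networks with a fixed number of square dense layers and bounded gradients on a ball, the factor $d$ in the risk becomes $d^{3/4}$. The algorithms take exponential time. Without the width condition, the optimal rate for stationary points remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of differential privacy (DP) is well understood for convex Lipschitz losses. With $N$ samples and $d$ parameters, the optimal excess empirical risk is of order $\alpha=\sqrt d/(N\epsilon)$ \cite{bst}. For smooth convex losses, so is the optimal gradient norm \cite{arora}. The models trained in practice are not convex, and for them the guarantees are much weaker. DPSGD \cite{abadi} pays for each of its iterations and reaches gradient norm $\alpha^{1/2}$.

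Zhang et al.\ \cite{disk} attribute the loss of accuracy in large models to the growth of the injected noise with the dimension and the number of iterations. Their optimizer DiSK treats the gradient as the state of a dynamic system and denoises it with a scalar-gain Kalman filter. Its guarantee has the same order as that of DPSGD. Related methods that privatize gradient differences reach $\alpha^{2/3}$ \cite{arora,tran}. An exponential-time warm start gives $d^{1/6}\alpha$ when a minimizer lies in a known bounded set \cite{luw}. The gap to $\alpha$ persists even for generalized linear models (GLMs), which both \cite{arora} and \cite{luw} study separately. For global minimization, the general tool is the exponential mechanism \cite{mt}, whose excess risk is $\tO(d/(N\epsilon))$.

We ask when a filter can remove the price of non-convexity altogether. Our answer involves the set of all gradients that one sample can produce. For a GLM this set lies in a segment. For a dense layer it consists of rank-one matrices. In both cases its Gaussian width is far below that of a ball of the same radius. The set depends on the sample, so it is private, and the sets of different samples together may fill the whole space. The mechanism below exploits this structure without knowing the sets.

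\subsection{Contributions}

Let $W$ bound the Gaussian width of the gradient set of each sample (Assumption A\ref{as:width}). Every $G$-Lipschitz loss has $W\le G\sqrt d$. A GLM with a $G$-Lipschitz link and features in the unit ball has $W\le G$.

\begin{itemize}[leftmargin=12pt]
\item {\bf Algorithm Design:} We introduce TeK, which draws a logarithmic number of noisy measurements of a minimizer and combines them by a scalar-gain Kalman correction. Each measurement is drawn at half the temperature of the previous one.

\item {\bf Global Minimization:} Under A\ref{as:width}, TeK is $(\epsilon,\delta)$-DP and has excess risk $\tO(W\,w(\cX)/(N\epsilon))$ on every dataset. Neither the loss nor the compact domain $\cX$ needs to be convex. If A\ref{as:width} holds on $\R^d$ and the output is unconstrained, the excess risk over a ball of radius $R$ is
\[
\tO\Big(WR\,\min\Big\{\frac{\sqrt d}{N\epsilon},\frac1{\sqrt{N\epsilon}}\Big\}\Big).
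\]

\item {\bf Stationary Points:} If the empirical loss is also smooth with a bounded initial gap, restarted TeK reaches gradient norm $\tO(W\sqrt d/(N\epsilon))$ on $\R^d$. The smoothness constant and the gap enter only through logarithms.

\item {\bf Lower Bounds:} The displayed risk is optimal up to logarithms for $G$-Lipschitz losses with $W=G\sqrt k$, for every integer $1\le k\le\min\{d,N\epsilon\}$. The gradient bound is optimal up to logarithms for GLMs when $d\le N\epsilon$.
\end{itemize}

These are statements about sample complexity, and we give no polynomial-time implementation. When $W$ is as large as $G\sqrt d$, our bounds only recover the rate of the exponential mechanism. They therefore do not close the gap for arbitrary smooth losses.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition \& Notations}

Given a dataset $\cD=(\xi_1,\dots,\xi_N)$, we minimize
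\[
F(x)=f_0(x)+\frac1N\sum_{i=1}^N f(x;\xi_i)
\]
over a domain $\cX\subseteq\R^d$. The term $f_0$ is an arbitrary public function, such as a regularizer. We write $\norm{\cdot}$ for the Euclidean norm and $Z$ for a standard Gaussian vector. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and $\zeta\in(0,1)$ is a failure probability. The notation $\tO$ hides polylogarithmic factors in $N,d,1/\delta,1/\zeta$ and, in Theorem~\ref{thm:stat}, in $2+L\Delta/W^2$.

\subsection{Differentially private optimization}

\begin{definition}[\cite{dr}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\cD)\in E]\le e^\epsilon\Pr[\mathcal M(\cD')\in E]+\delta$ for every event $E$ and all datasets $\cD,\cD'$ that differ by replacing one sample.
\end{definition}

We use post-processing, basic adaptive composition and group privacy \cite{dr}. We also use the following sufficient condition for $(\epsilon,\delta)$-DP. For every ordered pair of neighbors with output densities $p,p'$, the \emph{privacy loss} $\ln(p/p')$ exceeds $\epsilon$ with probability at most $\delta$ under $p$.

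\subsection{Gaussian width}

The Gaussian width of a compact set $K$ is $w(K)=\E\max_{v\in K}\lin{v,Z}$. If $K=-K$, then $\norm z_K=\max_{v\in K}\lin{v,z}$ is a seminorm. Put $\rad K=\max_{v\in K}\norm v$. Comparison with two-point subsets gives, for symmetric $K$ and any compact $\cX$,
\begin{equation}\label{eq:rad}
\rad K\le\sqrt{\pi/2}\;w(K),\qquad \diam\cX\le\sqrt{2\pi}\;w(\cX).
\end{equation}
We need two published results. The first is the convex hull form of the majorizing measure theorem. The second bounds the Wills functional.

\begin{fact}[Talagrand \cite{talagrand}]\label{fact:tal}
There is a universal constant $C_0\ge1$ such that every symmetric compact $K\subset\R^d$ admits vectors $a_1,a_2,\dots\in\R^d$ with
\[
\norm{a_k}\le \frac{C_0\,w(K)}{\sqrt{\log_2(k+1)}}
\qquad\text{and}\qquad
\norm z_K\le\sup_k|\lin{a_k,z}|\quad\text{for all }z.
\]
\end{fact}

\begin{fact}[McMullen \cite{mcmullen}, Vitale \cite{vitale}]\label{fact:wills}
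For every compact $\cX\subset\R^d$ and every $s>0$,
\[
(2\pi s^2)^{-d/2}\int_{\R^d} e^{-\dist(c,\cX)^2/(2s^2)}\,dc
=\E\exp\max_{x\in\cX/s}\Big(\lin{x,Z}-\tfrac12\norm x^2\Big)\le e^{w(\cX)/s}.
\]
\end{fact}

\subsection{Related Works}

{\bf Filters and stationary points:} DiSK \cite{disk} and its successor FIBER \cite{fiber} filter privatized gradients over time. The rate $\alpha^{2/3}$ is due to \cite{arora,tran}, and the warm start is due to \cite{luw}. For non-convex GLMs, \cite{arora,luw} state their bounds with the rank of the design in place of $d$, and they also give dimension-free bounds on the gradient norm. Our comparisons are for full rank and $d\le N\epsilon$.

{\bf Private global minimization:} For convex losses, the risk $\tO(\alpha)$ is attained by noisy gradient descent \cite{bst} and by a regularized exponential mechanism \cite{gll}. Talwar et al.\ \cite{ttz} give convex bounds in terms of the Gaussian width of the domain. For general non-convex Lipschitz losses, the exponential mechanism is essentially optimal \cite{gtu}. Neel et al.\ \cite{neel} extend objective perturbation to non-convex losses with the aim of oracle efficiency. Random projections were used for private linear models in \cite{bms,arora}, and we use one in Corollary~\ref{cor:free}. Chaining over scales was used for private query release in \cite{bbns}.

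{\bf Ideas from other fields:} The width of the set of gradients is Eldan's \emph{gradient complexity} \cite{eldan18}. Revealing a random point through Gaussian measurements is the idea of stochastic localization \cite{eldan13}. Nested free energies at increasing inverse temperatures come from the Parisi formula for spin glasses \cite{panchenko}. Our restarts follow the proofs of the variational principles of Ekeland and of Borwein and Preiss \cite{ekeland,bp}; their convex counterpart is recursive regularization \cite{az}. To our knowledge, the privacy analysis of the nested mechanism and the resulting rates are new.

\section{Algorithm design}\label{sec:alg}

The exponential mechanism samples $x$ with probability proportional to $e^{-\beta NF(x)}$. On the unit ball with $1$-Lipschitz losses, its usual privacy analysis allows $\beta\approx\epsilon$. The convex rate would need $\beta\approx\epsilon\sqrt d$. We reach large values of $\beta$ in stages.

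Suppose that a measurement $c=x+sZ$ of the eventual output has been published. If the gradients of a sample lie in a set $K$ of width $W$, its loss at $x$ differs from its loss at $c$ by at most $s\norm Z_K\approx sW$. This holds although $\norm{x-c}\approx s\sqrt d$. The next decision can then be made at inverse temperature about $\epsilon/(sW)$.

The difficulty is that $c$ must be drawn at a \emph{higher} temperature than $x$, or $c$ would not be private. Consequently $c-x$ is not Gaussian, and the later stages might favor points $x$ for which $\norm{x-c}_K$ is large. We prevent this by letting each stage anticipate the later ones.

\subsection{Tempered measurements and Kalman correction}

Let $\cX$ be finite, and let $D>0$ be at least its diameter. Fix an integer $J\ge1$ with $2^J\ge\ln|\cX|$, and a noise level $\sigma>0$. For $1\le j\le J+1$ put
\[
s_j=2^{1-j}D,\qquad \beta_j=\frac1{\sigma s_j},\qquad
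q_{j,c}(x)=\frac{\norm{x-c}^2}{2\beta_js_j^2},\qquad
\nu_j(dc)=\frac{dc}{(2\pi s_j^2)^{d/2}}.
\]
Note that $\beta_{j+1}=2\beta_j$. For $h:\cX\to\R$, define soft minima backwards in $j$:
\begin{equation}\label{eq:V}
V_J[h]=-\frac1{\beta_{J+1}}\ln\sum_{x\in\cX}e^{-\beta_{J+1}h(x)},\qquad
V_{j-1}[h]=-\frac1{\beta_j}\ln\int_{\R^d}e^{-\beta_jV_j[h+q_{j,c}]}\,\nu_j(dc).
\end{equation}
These are finite by Lemma~\ref{le:V}. They normalize the distributions in Algorithm~\ref{alg:tek}.

\begin{algorithm}[ht]
\caption{TeK: {\bf Te}mpered {\bf K}alman mechanism}\label{alg:tek}
\begin{algorithmic}[1]
\STATE {\bf Input:} objective $F$, finite domain $\cX$, and $D,J,\sigma$
\STATE {\bf Initialize:} $h_0=NF$
\FOR{$j=1,\dots,J$}
\STATE Draw $c_j$ with $\nu_j$-density $p_j(c)=\exp\big(-\beta_j(V_j[h_{j-1}+q_{j,c}]-V_{j-1}[h_{j-1}])\big)$ \hfill{\it \# Measure}
\STATE $h_j=h_{j-1}+q_{j,c_j}$ \hfill{\it \# Correct}
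\ENDFOR
\STATE {\bf Return} $\hat x=x$ with probability $p_{J+1}(x)=\exp\big(-\beta_{J+1}(h_J(x)-V_J[h_J])\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Restarts for stationary points}

On a ball, the error of TeK is proportional to the radius. Algorithm~\ref{alg:restart} halves the radius at each call. It adds a cone of slope $\rho$ at the previous output, which keeps the new global minimizer inside the new ball. Its parameters are set in Theorem~\ref{thm:stat}.

\begin{algorithm}[ht]
\caption{Restarted TeK}\label{alg:restart}
\begin{algorithmic}[1]
\STATE {\bf Input:} $F,x_0,\Delta,\rho,S,J,\sigma$, and a finite subset $\cY$ of the unit ball
\FOR{$k=0,\dots,S-1$}
\STATE $r_k=2^{-k}\Delta/\rho$ \ and \ $\Phi_{k+1}(x)=F(x)+\rho\sum_{i\le k}\norm{x-x_i}$
\STATE $x_{k+1}=\mathrm{TeK}(\Phi_{k+1},\;x_k+r_k\cY,\;2r_k,\;J,\;\sigma)$
\ENDFOR
\STATE {\bf Return} $x_S$
\end{algorithmic}
\end{algorithm}

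\subsection{Additional discussion}

{\bf Connection to DiSK:} Up to an additive constant, which affects no distribution,
\[
h_j(x)=NF(x)+\frac{\sigma(2^j-1)}{2D}\norm{x-m_j}^2,\qquad
m_j=(1-\kappa_j)m_{j-1}+\kappa_jc_j,\qquad \kappa_j=\frac{2^{j-1}}{2^j-1}.
\]
Thus the state carried between rounds is one vector, updated by a Kalman correction with a scalar gain, as in \cite{disk}. Here the state estimates a minimizer. The number of updates is logarithmic and does not depend on the length of any descent path.

{\bf Connection to the exponential mechanism:} If all $\beta_j$ were equal, each integral in \eqref{eq:V} would give $V_{j-1}=V_j$. The output would follow the exponential mechanism, and the $c_j$ would be exact Gaussian measurements of it. The improvement comes from the unequal temperatures.

{\bf Computation cost:} We apply TeK to nets of size exponential in $d$, and \eqref{eq:V} involves nested integrals. We analyze exact sampling. Like the warm start of \cite{luw}, the mechanism shows what privacy permits and is not a practical training method.

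\section{Theoretical analysis}\label{sec:theory}

\begin{assumption}[Gradient width]\label{as:width}
There is $W>0$ such that every possible sample $\xi$ has a symmetric compact set $K_\xi$ with $w(K_\xi)\le W$ and
$|f(x;\xi)-f(y;\xi)|\le\norm{x-y}_{K_\xi}$ for all $x,y$ in the domain.
\end{assumption}

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
$F$ has an $L$-Lipschitz gradient on $\R^d$, and $F(x_0)-\inf F\le\Delta$. The numbers $L,\Delta>0$ and the point $x_0$ are public.
\end{assumption}

By the mean value theorem, A\ref{as:width} holds if $\nabla f(x;\xi)\in K_\xi$ throughout a convex set containing the domain. The algorithm uses only the number $W$. Assumption A\ref{as:smooth} is needed only for the accuracy of Algorithm~\ref{alg:restart}.

It is useful to compare A\ref{as:width} with the usual bound $\norm{\nabla f}\le G$. That bound says that \emph{for each $x$ there is} a matrix $\Sigma$ with $\nabla f\nabla f^\top\preceq\Sigma$ and $\tr\Sigma\le G^2$. If \emph{one matrix $\Sigma_\xi$ works for all $x$}, then A\ref{as:width} holds with $W=G$, because the corresponding ellipsoid has width at most $\sqrt{\tr\Sigma_\xi}$. This is a per-sample analogue of the time-invariant covariances in the simplified filter of \cite{disk}.

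\subsection{Privacy analysis}

Define
\begin{equation}\label{eq:sigma}
\sigma(\epsilon,\delta)=\frac{54\,C_0\,J\,W\sqrt{\ln(2J/\delta)}}{\epsilon}.
\end{equation}

\begin{theorem}\label{thm:priv}
Under A\ref{as:width}, Algorithm~\ref{alg:tek} with $\sigma=\sigma(\epsilon,\delta)$ is $(\epsilon,\delta)$-DP, even if $c_1,\dots,c_J$ are released. For a given pair of neighbors, the guarantee needs A\ref{as:width} only for the two samples that are exchanged.
\end{theorem}

The proof is in Appendix~\ref{app:priv}. Because later stages are colder, their combined weight is a \emph{norm} of the Gibbs weights (Lemma~\ref{le:V}). Translating $c_j$ and applying the triangle inequality for this norm shows that $(x-c_j)/s_j$ satisfies Gaussian moment bounds, whatever the rest of the dataset is (Lemma~\ref{le:width}). This replaces the concentration that convexity supplies in \cite{gll}.

\subsection{Privacy-utility trade-off}

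\begin{theorem}\label{thm:util}
For every $F:\cX\to\R$, the output of Algorithm~\ref{alg:tek} satisfies
\[
\E F(\hat x)-\min_{\cX}F\le\frac{\sigma}{N}\big(J\,w(\cX)+D\big).
\]
With probability at least $1-\zeta$,
\[
F(\hat x)-\min_{\cX}F\le\frac{\sigma}{N}\Big(J\,w(\cX)+D+2D\ln\frac{J+1}{\zeta}\Big).
\]
\end{theorem}

\begin{corollary}[Global minimization]\label{cor:risk}
Let $\cX\subset\R^d$ be compact, let $f_0=0$, and assume A\ref{as:width} on $\cX$. There is an $(\epsilon,\delta)$-DP algorithm with output $\hat x\in\cX$ and
\[
\E F(\hat x)-\min_\cX F=\mathcal O\Big(\frac{W\,w(\cX)}{N\epsilon}\,J^2\sqrt{\ln(2J/\delta)}\Big),
\qquad J=\lceil\log_2(d\ln 3N)\rceil .
\]
\end{corollary}

A ball of radius $R$ has width at most $R\sqrt d$, so its excess risk is $\tO(WR\sqrt d/(N\epsilon))$. If the output may leave the ball, the explicit dependence on $d$ can be removed.

\begin{corollary}[Unconstrained output]\label{cor:free}
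Let $f_0=0$ and $N\epsilon\ge1$, and assume A\ref{as:width} on $\R^d$. For every $R>0$ there is an $(\epsilon,\delta)$-DP algorithm with output $\hat x\in\R^d$ and
\[
\E F(\hat x)-\min_{\norm x\le R}F(x)=\tO\Big(\frac{WR\sqrt{\min\{d,N\epsilon\}}}{N\epsilon}\Big).
\]
\end{corollary}

\begin{theorem}[Stationary points]\label{thm:stat}
Assume A\ref{as:width} on $\R^d$. Set
\begin{gather*}
S=\Big\lceil\log_2\Big(2+\frac{L\Delta N^2\epsilon^2}{W^2d}\Big)\Big\rceil,\qquad
J=\lceil\log_2(d(S+4))\rceil,\qquad \sigma=\sigma(\epsilon/S,\delta/S),\\
\rho=\frac{4\sigma}N\Big(J\sqrt d+2+4\ln\frac{(J+1)S}{\zeta}\Big).
\end{gather*}
Let $\cY$ be a smallest $2^{-S-4}$-net of the unit ball. Then Algorithm~\ref{alg:restart} is $(\epsilon,\delta)$-DP. On every dataset satisfying A\ref{as:smooth}, with probability at least $1-\zeta$,
\[
\norm{\nabla F(x_S)}\le(S+2)\rho=\tO\Big(\frac{W\sqrt d}{N\epsilon}\Big).
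\]
\end{theorem}

The trade-off in \cite{disk} bounds the \emph{squared} gradient norm by a multiple of $\sqrt d/(N\epsilon)$. For bounded $W$, Theorem~\ref{thm:stat} gives this order for the norm itself, up to logarithms.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\delta\le\epsilon/100$ and $m=\min\{d,\lfloor N\epsilon\rfloor\}\ge1$, and take $f_0=0$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item For every integer $1\le k\le m$ there is a $G$-Lipschitz loss satisfying A\ref{as:width} on $\R^d$ with $W=G\sqrt k$, such that every $(\epsilon,\delta)$-DP algorithm with output in $\R^d$ has, on some dataset,
\[
\E F(\hat x)-\min_{\norm x\le R}F(x)\ge\frac{WR\sqrt m}{100\,N\epsilon}.
\]
\item There is a $G$-Lipschitz, $L$-smooth GLM such that every $(\epsilon,\delta)$-DP algorithm has $\E\norm{\nabla F(\hat x)}\ge G\sqrt m/(8N\epsilon)$ on some dataset with $F(0)-\inf F\le8G^2/L$.
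\end{enumerate}
\end{theorem}

Both parts are elementary reconstruction arguments in the style of \cite{dn}. Part (b) is a version of the known convex lower bound \cite{arora}. Part (a) and Corollary~\ref{cor:free} determine the minimax risk up to logarithms. For $d\le N\epsilon$ it moves from the convex rate at $W=G$ to the rate of the exponential mechanism at $W=G\sqrt d$.

\section{Applications}\label{sec:apps}

Table~\ref{tab:apps} summarizes Corollary~\ref{cor:risk} for four families of losses.

\begin{table}[ht]
\centering
\caption{Excess empirical risk multiplied by $N\epsilon$, up to logarithms, for unit Lipschitz constants and radii.}\label{tab:apps}
\begin{tabular}{lccc}
\toprule
Loss & $W$ & Exponential mechanism & TeK\\
\midrule
Non-convex GLM & $1$ & $d$ & $\sqrt d$\\
$k$-index model & $\sqrt k$ & $d$ & $\sqrt{kd}$\\
Fixed number of square dense layers & $d^{1/4}$ & $d$ & $d^{3/4}$\\
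$k$-means in $\R^d$ & $1$ & $kd$ & $k\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Generalized linear and multi-index models:} Let $f(x;\xi)=\varphi_\xi(A_\xi x)$, where $\varphi_\xi:\R^k\to\R$ is any $G$-Lipschitz function and $A_\xi$ has operator norm at most one. Take $K_\xi=\{GA_\xi^\top u:\norm u\le1\}$. Its width is $G\E\norm{A_\xi Z}\le G\sqrt k$. The case $k=1$ is a GLM.

{\bf Neural networks:} Let $x$ consist of matrices of sizes $p_l\times p_l'$, with biases absorbed, and put $U=\sum_l(p_l+p_l')$. Suppose that the loss is differentiable with $\norm{\nabla f}\le G$ on a convex domain, and that each matrix multiplies at most $\tau$ vectors per sample. By the chain rule, each block of the gradient has rank at most $\tau$. Let $K$ be the set of all such block tuples of norm at most $G$. A standard Gaussian block has $\E\norm{Z_l}_{\rm op}^2\le(\sqrt{p_l}+\sqrt{p_l'})^2+1\le3(p_l+p_l')$, so
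\[
w(K)\le G\sqrt\tau\;\E\Big(\sum_l\norm{Z_l}_{\rm op}^2\Big)^{1/2}\le G\sqrt{3\tau U}.
\]
For a fixed number of square layers and $\tau=1$, this is $\mathcal O(Gd^{1/4})$. The loss in Theorem~\ref{thm:lower}(a) with $k=\sqrt d$ depends on one column of a square matrix. Hence rank-one sets $K_\xi$ alone cannot give a better exponent than $d^{3/4}$ when $d\le N\epsilon$.

{\bf Clustering:} For $k$-means with points and centers in the unit ball, represent the centers by $(x_j,\norm{x_j}^2)_{j\le k}$. This non-convex domain has width at most $k(\sqrt d+1)$. The loss $\min_j\norm{x_j-\xi}^2$ is a constant plus a minimum of $k$ linear functions of norm at most $\sqrt5$. Thus $W\le\sqrt{10\ln 2k}$, and the additive error in Table~\ref{tab:apps} comes with no multiplicative loss.

{\bf Warm starts:} Suppose that the losses are also $G$-Lipschitz and $L$-smooth on $\R^d$, and that a global minimizer lies in a known ball of radius $R$. Lowy et al.\ \cite{luw} show that a private starting point with gap at most $\psi$, and failure probability at most $\alpha$, leads to expected gradient norm $\tO(G\alpha+(GL\psi)^{1/3}\alpha^{2/3})$. TeK supplies $\psi=\tO(WR\alpha)$, which gives
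\[
\E\norm{\nabla F(\hat x)}=\tO\big((G+(GLWR)^{1/3})\,\alpha\big).
\]
For the networks in Table~\ref{tab:apps}, their rate $d^{2/3}/(N\epsilon)$ becomes $d^{7/12}/(N\epsilon)$. We do not know whether the optimal gradient norm must depend on $W$ at all.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

\subsection{Properties of the soft minima}

\begin{lemma}\label{le:V}
The following hold for $0\le j\le J$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item $V_j$ is finite, monotone and concave. It satisfies $V_j[h+a]=V_j[h]+a$ for constants $a$, and $V_j[h]\le\min h$.
\item If $|b|\le r$ pointwise on $\cX$ and $M\ge1$, then
\[
|V_j[h+b]-V_j[h]|\le\frac{V_j[h]-V_j[h-Mr]}{M}.
\]
\item For $0<\beta\le\beta_{j+1}$, the map $\Lambda_{j,\beta}(v)=\exp(-\beta V_j[-\beta^{-1}\ln v])$ on $(0,\infty)^{\cX}$ is monotone, continuous, positively homogeneous and subadditive.
\end{enumerate}
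\end{lemma}

\begin{proof}
(i) We use backward induction, adding the claim that $V_j[h]\ge\min h-\gamma_j$ for a finite constant $\gamma_j$. Everything holds for $V_J$, with $\gamma_J=\ln|\cX|/\beta_{J+1}$. If the claims hold for $V_j$, then for each $x\in\cX$,
\[
\min h+\frac{\dist(c,\cX)^2}{2\beta_js_j^2}-\gamma_j\le V_j[h+q_{j,c}]\le h(x)+q_{j,c}(x).
\]
Insert these bounds in \eqref{eq:V}. The left one gives a finite $\gamma_{j-1}$. The right one gives $V_{j-1}[h]\le h(x)$, because $\int e^{-\beta_jq_{j,c}(x)}\nu_j(dc)=1$. Monotonicity and the rule for constants pass to $V_{j-1}$ directly. Concavity passes by H\"older's inequality. In particular, each $V_j$ is $1$-Lipschitz in the supremum norm, so the integrands are continuous in $c$.

(ii) The function $\phi(\lambda)=V_j[h+\lambda r]$ is concave and nondecreasing, and $\phi(-1)\le V_j[h+b]\le\phi(1)$. Concavity gives
\[
\phi(1)-\phi(0)\le\phi(0)-\phi(-1)\le\frac{\phi(0)-\phi(-M)}{M}.
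\]

(iii) Only subadditivity does not follow from (i). The map $\Lambda_{J,\beta}$ is the $\ell_p$ norm with $p=\beta_{J+1}/\beta\ge1$. For $\beta\le\beta_j$, equation \eqref{eq:V} reads
\[
\Lambda_{j-1,\beta}(v)=\Big(\int\Lambda_{j,\beta}\big(v\,e^{-\beta q_{j,c}}\big)^p\,\nu_j(dc)\Big)^{1/p},\qquad p=\beta_j/\beta\ge1 .
\]
Subadditivity follows by backward induction and Minkowski's inequality.
\end{proof}

\subsection{Gaussian moment bounds for tempered measurements}

\begin{lemma}\label{le:width}
Let $K$ be symmetric and compact, let $\omega\ge C_0w(K)$ be positive, and let $t\ge1$. Put $M=t\sigma/\omega$. For $1\le j\le J$ define
\[
r_j(x)=\norm{x-c_j}_K,\qquad A_j=\beta_j\big(V_j[h_j]-V_j[h_j-Mr_j]\big).
\]
Then $\E[e^{A_j}\mid c_1,\dots,c_{j-1}]\le e^{5t^2}$.
\end{lemma}

\begin{proof}
Condition on $c_1,\dots,c_{j-1}$. Write $h=h_{j-1}$, $\beta=\beta_j$, $s=s_j$ and $\Lambda=\Lambda_{j,\beta}$. For a positive measurable function $u$ on $\R^d$, let
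\[
I(u)=\int\Lambda\Big(x\mapsto u\big(\tfrac{x-c}{s}\big)\,e^{-\beta h(x)}\,e^{-\norm{x-c}^2/(2s^2)}\Big)\,\nu_j(dc).
\]
By Lemma~\ref{le:V}(iii) and monotone convergence, $I$ is monotone, positively homogeneous, and subadditive over pointwise convergent series. We have $I(1)=e^{-\beta V_{j-1}[h]}$. Moreover $\beta Mr_j(x)=t\norm{(x-c_j)/s}_K/\omega$, so
\begin{equation}\label{eq:AI}
\E[e^{A_j}\mid c_1,\dots,c_{j-1}]=\frac{I\big(e^{t\norm{\cdot}_K/\omega}\big)}{I(1)}.
\end{equation}

\emph{Step 1: linear exponents.} For $v\in\R^d$ put $u_v(z)=e^{\lin{v,z}-\norm v^2/2}$. Then $u_v(z)e^{-\norm z^2/2}=e^{-\norm{z-v}^2/2}$. Hence the integrand of $I(u_v)$ at $c$ equals the integrand of $I(1)$ at $c+sv$. Since $\nu_j$ is translation invariant,
\begin{equation}\label{eq:shift}
I(u_v)=I(1)\qquad\text{for every }v.
\end{equation}

\emph{Step 2: domination by a mixture.} Take $a_k$ from Fact~\ref{fact:tal}, and let $\ell_k=\log_2(k+1)\ge1$. Let $v_k$ be parallel to $a_k$, with $\norm{v_k}^2=\ell_k+t^2$. Define
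\[
H(z)=\sum_{k\ge1}\frac{u_{v_k}(z)+u_{-v_k}(z)}{2k(k+1)}.
\]
The weights sum to one, and the series converges because $u_v(z)\le e^{\norm z^2/2}$. By \eqref{eq:shift}, $I(H)\le I(1)$. Comparing $H$ with its $k$-th term and using $2k(k+1)\le(k+1)^3$, we get
\[
|\lin{v_k,z}|\le\ln H(z)+\ln\big(2k(k+1)\big)+\tfrac12(\ell_k+t^2)\le\ln(1+H(z))+3(\ell_k+t^2).
\]
Since $\norm{a_k}\le\omega/\sqrt{\ell_k}$, it follows that
\[
\frac{|\lin{a_k,z}|}{\omega}
\le\frac{\ln(1+H(z))}{\sqrt{\ell_k(\ell_k+t^2)}}+3\sqrt{\frac{\ell_k+t^2}{\ell_k}}
\le\frac{\ln(1+H(z))}{t}+3\sqrt2\,t .
\]
Taking the supremum over $k$ gives $e^{t\norm z_K/\omega}\le e^{3\sqrt2t^2}(1+H(z))$. Therefore \eqref{eq:AI} is at most $2e^{3\sqrt2t^2}\le e^{5t^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priv}}\label{app:priv}

Let $\cD'$ arise from $\cD$ by replacing $\xi$ with $\xi'$. This adds $g=f(\cdot;\xi')-f(\cdot;\xi)$ to $h_0$. Let $K=K_\xi+K_{\xi'}$, so that $w(K)\le2W$ and $|g(x)-g(y)|\le\norm{x-y}_K$ on $\cX$. Extend $g$ to $\R^d$ by $g(c)=\min_{x\in\cX}(g(x)+\norm{x-c}_K)$. The triangle inequality gives
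\begin{equation}\label{eq:ext}
|g(x)-g(c)|\le\norm{x-c}_K\qquad(x\in\cX,\ c\in\R^d).
\end{equation}
Set $\omega=2C_0W$ and $t=\sqrt{\ln(2J/\delta)}\ge1$. Then $\sigma=27Jt\omega/\epsilon$, and
\[
M=t\sigma/\omega=27Jt^2/\epsilon\ge1 .
\]

{\bf The privacy loss.} Consider a transcript $(c_1,\dots,c_J,\hat x)$ generated from $\cD$. To treat the last step like the others, put $h_{J+1}=h_J$ and $V_{J+1}[h]=h(\hat x)$. This functional commutes with adding constants and satisfies Lemma~\ref{le:V}(ii). Define
\[
g_j=V_j[h_j+g]-V_j[h_j],\qquad 0\le j\le J+1.
\]
The densities in Algorithm~\ref{alg:tek} show that the privacy loss of the transcript is
\begin{equation}\label{eq:loss}
\sum_{j=0}^{J}\beta_{j+1}(g_{j+1}-g_j).
\end{equation}

{\bf The first term.} Both $g_0$ and $g_1$ lie between $\min_\cX g$ and $\max_\cX g$. By \eqref{eq:rad},
\[
\beta_1|g_1-g_0|\le\frac{D\rad K}{\sigma D}\le\frac{2\omega}{\sigma}\le\frac{2t^2}{M}.
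\]

{\bf The remaining terms.} For $1\le j\le J$, take $r_j$ and $A_j$ from Lemma~\ref{le:width}, and put
\[
B_j=\beta_{j+1}\big(V_{j+1}[h_{j+1}]-V_{j+1}[h_{j+1}-Mr_j]\big).
\]
The function $r_j$ is determined by $c_j$. Integrating against the next density and using \eqref{eq:V}, we obtain
\[
\E[e^{B_j}\mid c_1,\dots,c_j]=\exp\big(\beta_{j+1}(V_j[h_j]-V_j[h_j-Mr_j])\big)=e^{2A_j}.
\]
For $j=J$, the integral is the sum over $\hat x$. By Markov's inequality and Lemma~\ref{le:width}, each of the events $A_j>6t^2$ and $B_j>2A_j+t^2$ has probability at most $e^{-t^2}$. Thus, with probability at least $1-2Je^{-t^2}=1-\delta$,
\[
A_j\le6t^2\quad\text{and}\quad B_j\le13t^2\qquad\text{for all }j.
\]
By \eqref{eq:ext}, Lemma~\ref{le:V}(ii) applies with $b=g-g(c_j)$ and $r=r_j$. Applying it at levels $j$ and $j+1$ gives
\[
|g_j-g(c_j)|\le\frac{A_j}{\beta_jM},\qquad |g_{j+1}-g(c_j)|\le\frac{B_j}{\beta_{j+1}M}.
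\]
On the event above, $\beta_{j+1}|g_{j+1}-g_j|\le(2A_j+B_j)/M\le25t^2/M$. Hence \eqref{eq:loss} is at most $(25J+2)t^2/M\le\epsilon$ with probability at least $1-\delta$. The ordered pair of neighbors was arbitrary, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:util}}

The definitions of the densities give
\[
V_j[h_j]-V_{j-1}[h_{j-1}]=-\frac{\ln p_j(c_j)}{\beta_j},\qquad
h_J(\hat x)-V_J[h_J]=-\frac{\ln p_{J+1}(\hat x)}{\beta_{J+1}}.
\]
Sum these identities. We have $h_J(\hat x)=NF(\hat x)+\sum_jq_{j,c_j}(\hat x)$, and $\norm{\hat x-c_j}\ge\dist(c_j,\cX)$. Lemma~\ref{le:V}(i) gives $V_0[h_0]\le N\min_\cX F$. Therefore
\[
N\big(F(\hat x)-\min_\cX F\big)\le\sum_{j=1}^{J+1}\frac{\ln Y_j}{\beta_j},
\]
where
\[
Y_j=\frac{e^{-\dist(c_j,\cX)^2/(2s_j^2)}}{p_j(c_j)}\quad(j\le J),\qquad Y_{J+1}=\frac1{p_{J+1}(\hat x)}.
\]
Fact~\ref{fact:wills} gives $\beta_j^{-1}\ln\E Y_j\le w(\cX)/(\beta_js_j)=\sigma w(\cX)$ for $j\le J$. Also $\E Y_{J+1}=|\cX|$, so $\beta_{J+1}^{-1}\ln\E Y_{J+1}\le\sigma D$. Jensen's inequality proves the first claim.

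By Markov's inequality, with probability at least $1-\zeta$ we have $Y_j\le(J+1)\E Y_j/\zeta$ for every $j$. Since $\sum_j\beta_j^{-1}\le2\sigma D$, the second claim follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:risk} and~\ref{cor:free}}

{\bf Corollary~\ref{cor:risk}.} We may assume $D=\diam\cX>0$. Run TeK on a maximal $(D/N)$-separated subset of $\cX$. This subset has at most $(3N)^d$ points and width at most $w(\cX)$. By \eqref{eq:rad}, $F$ is $2W$-Lipschitz, so restricting to the subset costs at most $2WD/N$. Now apply Theorems~\ref{thm:priv} and~\ref{thm:util}, and use $D\le\sqrt{2\pi}\,w(\cX)$. \qed

\medskip\noindent
{\bf Corollary~\ref{cor:free}.} For $d\le N\epsilon$, use Corollary~\ref{cor:risk}. Otherwise let $k=\lceil N\epsilon\rceil$, and draw $P\in\R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries. Run TeK on $y\mapsto F(Py)$ over an $(R/\sqrt k)$-net of the radius-$R$ ball of $\R^k$ with at most $(3\sqrt k)^k$ points. Take $D=2R$ and the smallest admissible $J$. Calibrate $\sigma$ for $(\epsilon,\delta/2)$ and width
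\[
W'=W\big(1+\sqrt{\pi\ln(4/\delta)}\big).
\]
Return $\hat x=P\hat y$, where $\hat y$ is the output of TeK.

\emph{Privacy.} The projected loss is Lipschitz with respect to the seminorm of $P^\top K_\xi$. For a standard Gaussian $Z'$ in $\R^k$,
\[
\E_P\,w(P^\top K_\xi)=\E\norm{PZ'}_{K_\xi}=w(K_\xi)\,\E\norm{Z'}/\sqrt k\le W.
\]
The map $P\mapsto w(P^\top K_\xi)$ is $(\rad K_\xi)$-Lipschitz in the Frobenius norm. Gaussian concentration and \eqref{eq:rad} give $\Pr[w(P^\top K_\xi)>W']\le\delta/4$. For a fixed pair of neighbors, Theorem~\ref{thm:priv} therefore applies conditionally on $P$, except with probability $\delta/2$.

\emph{Accuracy.} Let $x^\star=\norm{x^\star}u$, with $\norm u=1$, minimize $F$ over the radius-$R$ ball. Put $z=\sqrt kP^\top u$ and $y^\star=\norm{x^\star}z/\norm z$. The vector $z$ is standard Gaussian and independent of $(I-uu^\top)P$. Hence $Py^\star-x^\star$ has the law of
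\[
\frac{\norm{x^\star}}{\sqrt k}\Big((\norm z-\sqrt k)\,u+(I-uu^\top)Z\Big).
\]
We have $\E|\norm z-\sqrt k|\le\sqrt2$, and $\E\norm{(I-uu^\top)Z}_{K_\xi}\le W$ by Jensen's inequality. Together with \eqref{eq:rad}, this gives $\E F(Py^\star)-F(x^\star)\le3WR/\sqrt k$.

Rounding $y^\star$ to the net costs at most $2WR/\sqrt k$ in expectation, because $\E\rad(P^\top K_\xi)\le2W$. Theorem~\ref{thm:util} holds for every $P$ and contributes $\tO(WR\sqrt k/(N\epsilon))$. All three terms are $\tO(WR/\sqrt{N\epsilon})$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

Let $\eta=2^{-S-4}$. Then $\ln|\cY|\le d\ln(3/\eta)\le d(S+4)\le2^J$, so $J$ is admissible. Given the earlier outputs, the cones and the domain of each call are public. Each call is $(\epsilon/S,\delta/S)$-DP by Theorem~\ref{thm:priv}, and composition proves privacy.

By Theorem~\ref{thm:util} and the choice of $\rho$, with probability at least $1-\zeta$,
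\begin{equation}\label{eq:call}
\Phi_{k+1}(x_{k+1})\le\min_{x_k+r_k\cY}\Phi_{k+1}+\rho r_k/4\qquad\text{for all }0\le k<S.
\end{equation}
We work on this event. Since $\rho\ge W\sqrt d/(N\epsilon)$, the choice of $S$ gives $Lr_0\le2^S\rho$. Put $\Phi_0=F$, and extend the definitions of $r_k$ and $\Phi_{k+1}$ to $k=S$. We prove by induction that
\begin{equation}\label{eq:inv}
\Phi_k(x_k)\le\inf_{\R^d}\Phi_k+\rho r_k\qquad(0\le k\le S).
\end{equation}
For $k=0$ this is A\ref{as:smooth}.

Suppose that \eqref{eq:inv} holds for $k$. If $\norm{x-x_k}>r_k$, then
\[
\Phi_{k+1}(x)>\inf\Phi_k+\rho r_k\ge\Phi_k(x_k)=\Phi_{k+1}(x_k).
\]
So $\Phi_{k+1}$ has a global minimizer $z_k$. Since $\Phi_{k+1}-F$ is $(k+1)\rho$-Lipschitz, this minimizer satisfies
\begin{equation}\label{eq:z}
\norm{z_k-x_k}\le r_k,\qquad\norm{\nabla F(z_k)}\le(k+1)\rho.
\end{equation}
If $k<S$, choose $y\in x_k+r_k\cY$ within $\eta r_k$ of $z_k$. Smoothness and \eqref{eq:z} give
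\[
\Phi_{k+1}(y)-\Phi_{k+1}(z_k)\le2S\rho\,\eta r_k+\tfrac L2\eta^2r_k^2\le\rho r_k/4.
\]
Together with \eqref{eq:call}, this proves \eqref{eq:inv} for $k+1$.

Finally, \eqref{eq:z} for $k=S$ gives $\norm{\nabla F(x_S)}\le(S+1)\rho+Lr_S\le(S+2)\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $b=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Both datasets consist of at most $m$ groups of $b$ identical samples, padded with samples of zero loss. Each group carries an independent uniform label in $\{1,2,3,4\}$.

By group privacy, an $(\epsilon,\delta)$-DP algorithm is $(1,e\delta/\epsilon)$-DP with respect to one label. Fix the other labels, and write $\Pr_y$ for probabilities when this label is $y$. Any guess $\hat y$ computed from the output is correct with probability
\begin{equation}\label{eq:guess}
\frac14\sum_{y}\Pr\nolimits_y[\hat y=y]\le\frac14\sum_y\Big(e\Pr\nolimits_1[\hat y=y]+\frac{e\delta}{\epsilon}\Big)\le\frac e4+\frac e{100}<\frac34 .
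\end{equation}

{\bf Part (a).} Let $n=\lfloor m/k\rfloor$ and $r=R/\sqrt n$. Take $n$ disjoint blocks $x^{(1)},\dots,x^{(n)}$ of $k$ coordinates each. By a volume argument, the unit ball of $\R^k$ contains $4^k$ points at pairwise distances at least $1/4$. Index them as $u_a$ with $a\in\{1,2,3,4\}^k$.

There is one group for each pair $(j,i)$ with $j\le n$ and $i\le k$. If its label is $y$, its loss is
\[
-G\max\Big\{0,\ \frac r8-\min_{a:\,a_i=y}\norm{x^{(j)}-ru_a}\Big\}.
\]
This function is $G$-Lipschitz and depends on $k$ coordinates, so A\ref{as:width} holds with $W=G\sqrt k$.

Set each $x^{(j)}$ to $ru_a$, where $a$ lists the labels of block $j$. This point has norm at most $R$, and every group attains its minimum loss $-Gr/8$ there. On the other hand, at any $x$ at most one label gives a particular group nonzero loss, because the open balls of radius $r/8$ around the points $ru_a$ are disjoint. By \eqref{eq:guess}, each group has zero loss at $\hat x$ with probability at least $1/4$. Using $kn\ge m/2$, the expected excess risk is at least
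\[
\frac14\cdot\frac{knb}{N}\cdot\frac{Gr}8=\frac{bWR\sqrt{kn}}{32N}\ge\frac{WR\sqrt m}{100N\epsilon}.
\]

{\bf Part (b).} Let $\psi(0)=0$ and $\psi'(u)=\max\{-G,\min\{G,Lu\}\}$. For $j\le m$, group $j$ with label $y$ has loss $\psi(\lin{x,e_j}-2Gy/L)$. Then $\inf F=0$ and $F(0)\le8G^2/L$.

At any $x$, at most one label satisfies $|\lin{x,e_j}-2Gy/L|<G/L$. For every other label, $|\partial_jF(x)|=bG/N$. Let $T$ count the coordinates $j\le m$ with $|\partial_jF(\hat x)|=bG/N$. By \eqref{eq:guess}, $\E T\ge m/4$. Since $\sqrt T\ge T/\sqrt m$,
\[
\E\norm{\nabla F(\hat x)}\ge\frac{bG}{N}\,\E\sqrt T\ge\frac{G\sqrt m}{8N\epsilon}.
\]

In both parts, some fixed choice of labels has error at least as large as the average. \qed

\end{document}
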